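# Near-Optimal Space for Finding DDoS Victims under Every Traffic Envelope, with and without Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a destination a *victim* if at least $T$ distinct sources have open connections to it. Distinct sampling finds the victims in a stream of flow updates using $\tilde O(1+U/T)$ bits, where $U$ is the number of distinct source-destination pairs. We determine how much space is needed when the background traffic is bounded, up to renaming of addresses, by an arbitrary given matrix of multiplicities. Our bounds match up to polylogarithmic factors for every such *envelope*. They assume constant accuracy, arbitrary update order, and an address space and stream length that are at least a fixed polynomial in the size of the instance.

There are three regimes. Without deletions, the price of repeated packets is linear in their multiplicity, and a new synopsis saves a factor of up to $T$ over both distinct sampling and Count Sketch. With deletions, where the envelope bounds the final net counts, a second explicit formula gives the space needed to shortlist the victims in one pass or to estimate their frequencies in two. For one-pass estimation with deletions, the sampling bound, with frequencies capped at $T$, is optimal for every envelope. As a consequence, for every fixed $p>1$, approximating the $p$-th moment of the distinct degrees of an insertion-only multigraph stream of length $n$ takes $\tilde\Theta(n^{(p-1)/(p+1)})$ bits.

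**Keywords:** Data-streaming algorithms, distinct heavy hitters, superspreaders, multigraph streams, space lower bounds.

## 1 Introduction

A SYN flood leaves its target with half-open connections from many different source addresses. Ganguly, Garofalakis, Rastogi and Sabnani [12] proposed to detect such attacks by tracking the *distinct-source frequency* $f_v$ of each destination $v$. A SYN inserts a source-destination pair, and the matching ACK deletes it. At constant accuracy, their Distinct-Count Sketch finds and estimates frequencies of size $T$ in $\tilde O(U/T)$ space, where $U=\sum_v f_v$.

With a fixed amount of memory, this guarantee covers only attacks that make up roughly a fixed fraction of all pairs. Ordinary frequent items are much easier to see. Among $U$ items that occur once, Count Sketch [8] finds an item that occurs $\sqrt U$ times in polylogarithmic space. The obstacle to doing the same for victims is repetition: a destination contacted $T$ times by one source has the same packet count as a victim. We ask how the memory of a monitor must depend on the repetition in the traffic, and whether deletions change the answer.

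**Prior Work.** Algorithms for this problem, also called superspreader or distinct heavy hitter detection, sample pairs or hash destinations into distinct counters [1, 9, 12, 20, 21]. Their guarantees scale as $U/T$. One can instead apply Count Sketch to the packet counts $w_v$. This shortlists the victims in about $\sum_v\min\{1,w_v^2/T^2\}$ space, which is quadratic in the multiplicities.

Cormode and Muthukrishnan [9] estimate $\sum_v f_v^2$ in $\tilde O(\sqrt m)$ space for $m$ destinations. Jayram and Woodruff [17] prove an $\Omega(m^{1-1/p})$ lower bound for $\sum_v f_v^p$ under general updates. Repeated edges have also been studied for triangle counting [6]. These results do not determine how space depends on the distribution of multiplicities.

**Our Contributions.** Let $N(D,M)$ be the number of destinations that have at least $D$ sources of multiplicity at least $M$. Define

$$\Phi=\sum_{DM\le T}N(D,M)\,\frac{D^2M}{T^2},\qquad U_T=\sum_v\min\{f_v,T\},$$

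$$\Psi=\min_{1\le\lambda\le T}\Psi_\lambda,\qquad \Psi_\lambda=\sum_{DM\le T,\ M\le\lambda}N(D,M)\left(\frac{D^2M^2}{T^2}+\frac{DM^2}{\lambda T}\right). \tag{1}$$

Here $T,D,M,\lambda$ are all powers of two. We prove that these quantities, evaluated on the envelope, give the space complexities in Table 1. Section 2 defines the tasks, and Theorem 6.3 is the precise statement.

| Stream | Shortlisting victims | Estimating frequencies |
|---|---|---|
| Insertions only, any constant number of passes | $\Phi$ | $\Phi$ |
| Deletions, constant number of passes, at least two | $\Psi$ | $\Psi$ |
| Deletions, one pass | $\Psi$ | $U_T/T$ |

Table 1: Space for every envelope. An entry $X$ means $\tilde\Theta(1+X)$ bits.

| Multiplicities | Better of sampling and Count Sketch | $\Phi$ | $\Psi$ |
|---|---|---|---|
| All equal to $M\le T$ | $\min\{U/T,\,UM^2/T^2\}$ | $UM/T^2$ | $\min\{U/T,\,UM^2/T^2\}$ |
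| A $1/T$ fraction equal to $T$, the rest 1 | $U/T$ | $U/T^2$ | $U/T^{3/2}$ |
| A $1/M$ fraction at least $M$, for each $M\le T$ | $U/T$ | $U/T^2$ | $U/T$ |

Table 2: Examples with $U\ge T^2$ destinations of one source each, ignoring logarithms.

- **A Synopsis That Pays Linearly for Repetition.** The *Queue Cascade* of Section 3 attains $\Phi$ with polylogarithmic update time. On the heavy-tailed traffic in the last row of Table 2, it detects attacks of size $\sqrt U$ in polylogarithmic space. Sampling and Count Sketch use about $\sqrt U$ space there.

- **A Matching Lower Bound without Deletions.** Dividing the total communication of a multiparty protocol by the number of players misses the factor $M$, because a sampled pair has to be announced only once. Section 5 bounds the information entering and leaving each part of the stream separately.

- **The Price of Deletions.** Count Sketch applied to a sample of the pairs attains $\Psi$ (Section 4). Section 6 shows that no algorithm does substantially better on any envelope. It also shows that the dependence on $U/T$ in [12] is necessary for one-pass estimation on every envelope without victims.

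- **Degree Moments.** Section 7 determines the space for $\sum_v f_v^p$ as a function of the length $n$ of an insertion-only stream. For $p=2$ it is $\tilde\Theta(n^{1/3})$, whereas the bound of [9] can be as large as $n^{1/2}$.

Several ingredients come from earlier work. The cascade builds on sample-and-hold [11] and on methods that drop slowly growing samples to find ordinary heavy hitters [5, 15]. Restarting at a repeated item appears in [7], and Lemma 3.1 begins with a pairwise count familiar from move-to-front [4]. The lower bounds use the information framework of [3, 16]. The passage from a Poincaré inequality to a direct-sum bound follows [2, 3]; our contribution in Section 6 is the inequality itself.

## 2 System Model and Problem Formulation

**Stream-Processing Model.** A stream has at most $n$ updates $(u,v,\pm1)$, with source $u$ and destination $v$ in $[m]$. It is chosen independently of the algorithm's coins. The net count $x_{uv}$ is never negative. The *row* of $v$ is $(x_{uv})_u$. Its support size is $f_v$ and its sum is $w_v$.

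An $s$-bit algorithm retains at most $s$ bits between updates. Our upper bounds count hash seeds toward this space, and our lower bounds allow free random bits. The notation $\tilde O$ hides powers of $\log(nm/\delta)$, where $\delta$ is the failure probability.

A *distinct counter* is the sketch of Kane, Nelson and Woodruff [18], amplified by repetition. It estimates the support size of an integer vector under signed updates within a factor $1\pm\epsilon$. It uses $\tilde O(\epsilon^{-2})$ bits and $\tilde O(1)$ time per update, and fails on a given input with probability at most $\delta/\mathrm{poly}(nm)$.

**Problem Formulation.** Fix a power of two $T$ and put $\ell=\log_2(2T)$. Each of the following tasks must be solved with probability at least $2/3$.

- **NAME.** Output a list containing every $v$ with $f_v\ge T$. The list counts against the memory: an $s$-bit algorithm may list at most $s$ destinations.
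- **ESTIMATE.** End in a state that determines numbers $\hat f_v$ with $|\hat f_v-f_v|\le(f_v+T)/8$ for all $v$.

An *envelope* is any nonzero matrix $B$ of nonnegative integers. A matrix is *covered* by $B$ if it is entrywise at most $B$ after renaming the destinations and, separately in each row, the sources. A stream is *admissible* for $B$ if its final matrix is covered by $B$ once at most one row is removed. The extra row is arbitrary and represents a possible attack.

A *shape* is a pair $(D,M)$ of powers of two with $DM\le T$. There are at most $\ell^2$ shapes. A row *contains* $(D,M)$ if it has at least $D$ entries of size at least $M$. Thus $N(D,M)$ counts the rows containing $(D,M)$, and it is nonincreasing in both arguments.

**Lemma 2.1** *The quantities in (1) satisfy the following.*

*(a) $\Phi\le 4T^{-2}\sum_v\min\{f_v,T\}\min\{w_v,T\}$.*

*(b) $\Phi\le2\Psi\le8U_T/T$.*

*(c) Dividing $T$ by $2^a$ multiplies $\Phi$ and $\Psi$ by at most $4^a$.*

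*(d) If $x$ is the final matrix of an admissible stream, then each of $\Phi$, $\Psi$ and $U_T/T$ is at most $O(\ell)$ larger on $x$ than on $B$.*

**Proof:** (a) For a fixed row and $D$, the products $DM$ of the contained shapes sum to at most $2\min\{w_v,T\}$. The possible values of $D$ sum to at most $2\min\{f_v,T\}$.

(b) The terms of $\Phi$ with $M\le\lambda$ are bounded by the first summands of $\Psi_\lambda$. For fixed $D$, the terms with $M>\lambda$, if there are any, total at most $2N(D,\lambda)D/T$. This is at most twice the second summand for $(D,\lambda)$. Finally, $\Psi_1\le2\sum_DN(D,1)D/T\le4U_T/T$.

(c) The set of shapes shrinks. For $\Psi$, replace $\lambda$ by $\min\{\lambda,T/2^a\}$.

(d) Each $N(D,M)$ grows by at most one, and a single row contributes $O(\ell)$ to each quantity. ∎

## 3 The Queue-Cascade Synopsis

In this section $y_{uv}$ is the number of *insertions* of $(u,v)$ so far. The synopsis tolerates deletions, but its space depends on $y$. Without deletions, $y=x$.

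**The Queue-Cascade Data Structure.** The synopsis is given an integer budget $S\ge1$ and an accuracy $\epsilon\in(0,1)$. It keeps a list of at most $16S$ *confirmed* destinations, and ignores further confirmations if the list is full.

A confirmed destination $v$ has a distinct counter of accuracy $\epsilon$. This counter receives the confirming insertion and all later updates to $v$, and its value is $\hat f_v$. For other destinations, $\hat f_v=0$. If $T\le4$, every destination is confirmed at its first insertion.

For $T\ge8$, confirmations come from $O(\log(m/\delta))$ independent copies of the following structure. A pairwise independent hash function *marks* each pair with probability $1/(2T)$. A destination has at most one *tracker*, which counts the distinct sources inserted for it since the tracker was started. If that number is $d\ge1$, the tracker holds a nondecreasing estimate $\hat d$ with

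$$\max\{1,d/2\}\le\hat d\le d. \tag{2}$$

We obtain $\hat d$ as the running maximum of a rescaled distinct counter. All trackers share one seed, independent of the marks. The *level* of a tracker is $\lfloor\log_2\hat d\rfloor$. Each level $i$ with $2^i\le T/8$ has a queue with room for $Q=256S$ trackers.

**Maintenance.** The copies ignore deletions and confirmed destinations. Each copy handles any other update $(u,v,+1)$ as follows.

1. If $(u,v)$ is marked, discard the tracker of $v$, if any, and start an empty one.
2. If $v$ has no tracker, stop. Otherwise give $u$ to its tracker.
3. If $\hat d\ge T/4$, confirm $v$, discard its trackers, and stop.
4. If the tracker is new or its level has changed, move it to the back of the queue for its level. If that queue overflows, discard the tracker at its front.

With balanced search trees and linked lists, this takes $\tilde O(1)$ time.

**Analysis.** A victim's tracker leaves level $i$ after $O(2^i)$ new sources. So a competing tracker that enters level $i$ can interfere with only $O(2^i)$ of the victim's possible starting points. We first bound the total interference.

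Fix the shared seed so that (2) holds for every destination and every interval of the stream. At most $n^2$ different sequences are involved, so this fails with probability at most $\delta/3$. Next, *truncate* the stream: once a destination has received its $T$-th distinct source, remove its later insertions. This does not increase $\Phi(y)$.

Each insertion of a pair $e=(u,v)$ begins a *run*. The run consists of the insertions to $v$ from that one up to, but excluding, the next insertion of $e$. Let $c_e$ be the sum, over the runs of $e$, of the number of distinct sources in the run.

**Lemma 3.1** *In the truncated stream, $\sum_e\min\{8c_e,T\}\le64T^2\Phi(y)$.*

**Proof:** Sort the entries of one row as $y_1\ge y_2\ge\cdots$. At most $T$ of them are nonzero. Source $j'$ occurs in at most $\min\{y_j,y_{j'}\}$ runs of source $j$. Grouping the indices into blocks $[D,2D)$, with $D$ a power of two, gives

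$$c_j\le jy_j+\sum_{j'>j}y_{j'}\le2\sum_{D>j/2}Dy_D .$$

Each $D$ occurs for fewer than $2D$ values of $j$. Hence

$$\sum_j\min\{8c_j,T\}\le32\sum_D D\min\{Dy_D,T\}.$$

If $y_D>0$, let $M$ be the largest power of two not exceeding $\min\{y_D,T/D\}$. The row contains the shape $(D,M)$, and $\min\{Dy_D,T\}\le2DM$. Summing over the rows proves the lemma. ∎

**Lemma 3.2** *Suppose $\Phi(y)\le S$ and $v$ has $T$ sources in the truncated stream. For each copy there is an event of probability at least $1/16$, depending only on that copy's marks, on which $v$ is confirmed.*

**Proof:** Let $t_1<\dots<t_T$ be the times of the last insertions of the pairs $e_1,\dots,e_T$ of $v$. Take $j\le T/2$. The run that starts at $t_j$ is never interrupted, and by time $t_{j+r}$ it has at least $r+1$ sources. By (2), a tracker following this run can be at level $i$ only during

$$I_{j,i}=[\,t_j,\ t_{j+2^{i+2}}).$$

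If it is not discarded, it confirms $v$ by time $t_T$.

Say that a run *steps to level $i$* at the time when a tracker following it would enter queue $i$. These times depend on the stream and the fixed seed, but not on the marks. A pair *threatens* $j$ if one of its runs steps to some level $i$ during $I_{j,i}$.

A step to level $i$ lies in $I_{j,i}$ for at most $2^{i+2}$ values of $j$. A run with $d$ sources steps only to levels with $2^i\le d$, so it accounts for at most $8d$ values of $j$. Thus $e$ threatens at most $\min\{8c_e,T\}$ indices. If $A_j$ is the number of pairs threatening $j$, Lemma 3.1 gives $\sum_jA_j\le64T^2S$.

Let $G_j$ be the event that $e_j$ is the only marked pair of $v$, and that fewer than $Q$ other marked pairs threaten $j$. On $G_j$, unless $v$ is already confirmed, a tracker starts at $t_j$ and is never restarted. To be evicted from queue $i$, it would need $Q$ trackers behind it. They would belong to different destinations and would have entered during $I_{j,i}$, which $G_j$ excludes. So $v$ is confirmed.

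The events $G_j$ are disjoint. Pairwise independence and Markov's inequality give

$$\sum_{j\le T/2}\Pr[G_j]\ \ge\ \frac1{2T}\sum_{j\le T/2}\left(\frac12-\frac{A_j}{2TQ}\right)\ \ge\ \frac18-\frac{16S}{Q}=\frac1{16}.$$

The list always has room. Every confirmed destination has at least $T/4$ inserted sources, and $N(T/4,1)\le16\Phi(y)$. ∎

**Theorem 3.3** *The Queue Cascade uses $\tilde O(S/\epsilon^2)$ bits and $\tilde O(1)$ time per update. With probability at least $1-\delta$, at every time at which $\Phi(y)\le S$, all victims are confirmed and*

$$|\hat f_v-f_v|\le\epsilon f_v+2(T-1)\quad\text{for all }v.$$

*If there are no deletions, then also $\hat f_v\le(1+\epsilon)f_v$ at all times, whatever the value of $\Phi(y)$.*

**Proof:** Since $\Phi(y)$ never decreases, consider the longest prefix with $\Phi(y)\le S$. Suppose $T\ge8$. By Lemma 3.2 and a union bound, with probability $1-\delta/3$ every destination with $T$ sources is confirmed in the truncated stream. In that case the copies ignore all the removed insertions, so they behave identically on the original stream. If $T\le4$, all destinations fit in the list because $N(1,1)\le16\Phi(y)$.

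In both cases, at most $T-1$ sources are inserted for $v$ before its confirming update. The vector seen by its counter therefore differs from its true row in at most $T-1$ coordinates. An unconfirmed destination has $f_v\le T-1$. The error bound follows whenever all the attached counters are accurate, which has probability at least $1-\delta/3$. Without deletions, a counter sees a subset of the sources, which gives the last claim. ∎

The threshold need not be known. Let $f_1\ge f_2\ge\cdots$ be the sorted frequencies, with corresponding row sums $w_i$, and suppose $f_k\ge1$.

**Corollary 3.4** *Fix $\epsilon\in(0,1)$. On insertion-only streams, $\tilde O(S)$ bits suffice to report $k$ destinations of frequency at least $(1-\epsilon)f_k$, each with a $(1\pm\epsilon)$-estimate, whenever*

$$S\ge k+f_k^{-2}\sum_{i>k}f_i\min\{w_i,f_k\}.$$

**Proof:** Run the cascade for every power of two $T\le m$, with accuracy $\epsilon'=\epsilon/8$ and budget a large constant times $S$. Give each destination its largest estimate, and report the top $k$. By Lemma 2.1(a), the budget suffices for the largest $T\le\max\{1,\epsilon'f_k\}$. Hence

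$$(1-\epsilon')f_v-2\epsilon'f_k\le\hat f_v\le(1+\epsilon')f_v.$$

A reported destination therefore has $f_v\ge(1-4\epsilon')f_k$ and error at most $5\epsilon'f_v$. ∎

## 4 Naming Victims from Net Counts

When most connections complete, $y$ can be much larger than $x$. We now give a synopsis whose space depends only on $x$.

**The Data Structure.** For each power of two $\lambda\le T$, sample pairs pairwise independently at rate $\rho=\min\{1,8\lambda/T\}$. Let $z_v$ be the sum of the sampled entries in the row of $v$.

We maintain $z$ in the heavy-hitter sketch of Larsen, Nelson, Nguyen and Thorup [19], a fast-query successor of Count Sketch. With parameter $k$, it uses $\tilde O(k)$ bits, $\tilde O(1)$ update time and $\tilde O(k)$ query time. With probability at least $5/6$, it lists $O(k)$ coordinates that include every nonzero $z_v$ with $z_v^2\ge\|z_{-k}\|_2^2/k$. Here $z_{-k}$ is $z$ without its $k$ largest entries.

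We take $k=1536\,\ell S$, keep $O(\log(nm/\delta))$ independent copies for each $\lambda$, and output the union of the lists.

**Analysis.** Sampling removes most pairs of large multiplicity, and the sketch averages out the pairs of small multiplicity. The parameter $\lambda$ sets the boundary between the two.

**Lemma 4.1** $\ \mathbf E\sum_v\min\{1,z_v^2/\lambda^2\}\le256\,\ell\,\Psi_\lambda(x)$.

**Proof:** We compare the two sides row by row. A row containing a shape with $DM=T$ and $M\le\lambda$ contributes at least 1 to $\Psi_\lambda$, which suffices.

For any other row, let $a_1\ge a_2\ge\cdots$ be its entries capped at $\lambda$. The quantity $\min\{\lambda,z_v\}$ is at most the sum of the sampled $a_j$. Therefore

$$\mathbf E\min\{1,z_v^2/\lambda^2\}\le\frac{64(\sum_ja_j)^2}{T^2}+\frac{8\sum_ja_j^2}{\lambda T}.$$

For each power of two $D\le f_v$, let $M_D$ be $a_D$ rounded down to a power of two. Then $DM_D<T$, since otherwise the row would contain $(T/M_D,M_D)$. So the pairs $(D,M_D)$ are at most $\ell$ shapes contained in the row. Grouping into blocks $[D,2D)$ and using Cauchy–Schwarz gives

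$$\Big(\sum_ja_j\Big)^2\le4\ell\sum_DD^2M_D^2,\qquad \sum_ja_j^2\le4\sum_DDM_D^2.$$

Substituting these bounds proves the lemma. ∎

**Theorem 4.2** *The synopsis uses $\tilde O(S)$ bits and $\tilde O(1)$ time per update. With probability at least $1-\delta$, at every time at which $\Psi(x)\le S$, it lists $\tilde O(S)$ destinations that include all victims.*

**Proof:** Fix a time, a victim $v$, and a $\lambda$ with $\Psi_\lambda(x)\le S$. If $\rho=1$, then $z_v\ge\lambda$. Otherwise the number of sampled sources of $v$ has mean at least $8\lambda$, and Chebyshev's inequality gives $z_v\ge\lambda$ with probability at least $5/6$.

By Lemma 4.1, $\sum_{v'}\min\{1,z_{v'}^2/\lambda^2\}\le k$ with probability at least $5/6$. In that case at most $k$ entries reach $\lambda$, and $\|z_{-k}\|_2^2\le k\lambda^2$. So each copy lists $v$ with probability at least $1/2$. A union bound over times and victims finishes the proof. ∎

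## 5 A Lower Bound without Deletions

**Tools.** Write $h^2(\mu,\nu)=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$ for the squared Hellinger distance. It does not increase when the same randomized map is applied to both laws. Total variation distance is at most $\sqrt2\,h$. We use three further known facts.

- **(F1)** [3] If $X$ is a fair bit and $Y$ has law $\mu_X$, then $I(X;Y)\ge h^2(\mu_0,\mu_1)$. For independent $X_i$, we have $\sum_iI(X_i;Y)\le H(Y)$.
- **(F2)** [3] The transcript laws of a two-party private-coin protocol satisfy $h(\Pi_{ab},\Pi_{a'b'})=h(\Pi_{ab'},\Pi_{a'b})$ and $h^2(\Pi_{ab},\Pi_{a'b})\le2h^2(\Pi_{ab},\Pi_{a'b'})$.
- **(F3)** [16] Consider a private-coin blackboard protocol with $t$ players, where $t$ is a power of two and each player has one input bit. Let $\Pi_A$ be the transcript law when exactly the players in $A$ hold a 1. Then $h^2(\Pi_\emptyset,\Pi_{[t]})\le4\sum_kh^2(\Pi_\emptyset,\Pi_{\{k\}})$.

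Consider an algorithm with $P$ passes and $s$ bits. We cut streams into segments and give the algorithm separate fresh coins for each segment and pass. Our upper bounds on distances hold for every fixing of all its coins, and are then averaged.

Both hard distributions have some number $N$ of destinations, with independent fair bits $d_v$. The final row of $v$ is empty if $d_v=0$. The *quiet experiment* picks a uniform $v$ and conditions on $d_v=0$. The *attack experiment* does the same and then gives $v$ a row of $T$ ones.

**Lemma 5.1** *Suppose each experiment produces an admissible stream, with the stated row for $v$, with probability at least $0.97$. Suppose the algorithm solves ESTIMATE, or solves NAME with $s\le N/10$. Then the two laws of (coins, $v$, final state) are at squared Hellinger distance at least $1/32$.*

**Proof:** For NAME, $v$ is listed with probability at least $0.64$ under attack, and at most $2s/N\le0.2$ in the quiet experiment. For ESTIMATE, the event $\hat f_v\ge3T/4$ has probability at least $0.64$ under attack and at most $0.36$ in the quiet experiment. In both cases the variation distance exceeds $1/4$. ∎

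**The Hard Distribution.** Fix a shape $(D,M)$ with $D\le T/2$. Let $N=N(D,M)$ be its count in $B$, and put

$$t=T/D,\qquad q=M/(8t)\le1/8.$$

Take $100t^2$ disjoint *groups* of $D$ sources each. Each of $N$ destinations $v$ gets a fair bit $d_v$ and a uniform group $g_v$. The stream has $t$ segments. In each segment, each $v$ with $d_v=1$ independently *appears* with probability $q$. When it appears, each source of $g_v$ is inserted for it once. Within a segment, updates are in sorted order.

In the attack, $v$ appears in every segment, each time with a new uniform group. So background destinations keep repeating their sources, while the victim does not.

Let $\Pi$ be the list of memory states at all segment boundaries in all passes. Fix $v$ and the values $(d_{v'},g_{v'})$ for $v'\ne v$. Let $\Pi_0$ be the law of $\Pi$ when $v$ never appears. Let $\Pi_{k,g}$ be its law when $v$ appears only in segment $k$, with group $g$.

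**Lemma 5.2** *For every segment $k$, averaging over uniform $v$ and $g$ and over the fixed values,*

$$\mathbf E\,h^2(\Pi_0,\Pi_{k,g})\le\frac{10Ps}{qN}.$$

**Proof:** Generate segment $k$ in two stages. First put each destination in a set $J$ with probability $2q$. Then let $v'\in J$ appear if $d_{v'}=1$ and a new fair bit $b_{v'}$ equals 1. Let $\eta$ be the states entering and leaving segment $k$ in all passes, so $H(\eta)\le2Ps$.

For fixed $v$, let $Z$ consist of the groups of the other destinations, the set $J\setminus\{v\}$, and the bits $d_{v'}$ on that set. Given $Z$, the string $\eta$ is the transcript of a two-party private-coin protocol:

- Bob runs segment $k$. His private coins are the bits $b_{v'}$. His input $\beta$ is the group with which $v$ appears there, or 0 if it does not appear.
- Alice runs all other segments. Her private coins are the remaining bits $d_{v'}$, $v'\ne v$, and the appearances in her segments. Her input $\alpha$ is the group with which $v$ appears at rate $q$ in her segments, or 0 if it never appears.

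Write $\Gamma_{\alpha\beta}$ for the law of $\eta$.

Take $\alpha=0$. Given $(Z,\eta)$, the law of Alice's coins does not depend on $\beta$. Together with $(Z,\eta)$, her coins determine $\Pi$ and the values fixed before the lemma. Data processing therefore gives

$$\mathbf E\,h^2(\Pi_0,\Pi_{k,g})\le\mathbf E\,h^2(\Gamma_{00},\Gamma_{0g}). \tag{3}$$

Now return to the background distribution. Condition on all groups, on $J$, and on the bits $d_{v'}$ for $v'\in J$. The bits $b_v$ for $v\in J$ and $d_v$ for $v\notin J$ are still independent and fair. With probability $q$ we have $v\in J$ and $d_v=1$; then $b_v$ selects between $\Gamma_{g0}$ and $\Gamma_{gg}$, where $g=g_v$. With probability $1-2q\ge q$ we have $v\notin J$; then $d_v$ selects between $\Gamma_{00}$ and $\Gamma_{g0}$. By (F1),

$$2Ps\ \ge\ q\sum_v\mathbf E\left[h^2(\Gamma_{00},\Gamma_{g0})+h^2(\Gamma_{g0},\Gamma_{gg})\right]. \tag{4}$$

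By (F2), $h(\Gamma_{g0},\Gamma_{0g})=h(\Gamma_{00},\Gamma_{gg})$. Two applications of the triangle inequality give

$$h(\Gamma_{00},\Gamma_{0g})\le2h(\Gamma_{00},\Gamma_{g0})+h(\Gamma_{g0},\Gamma_{gg}).$$

So $h^2(\Gamma_{00},\Gamma_{0g})$ is at most five times the bracket in (4). Combining this with (3) proves the lemma. ∎

**Theorem 5.3** *Let $B$ have $W$ nonempty rows, and let $T\ge2$ and $m\ge\max\{W,100T^2\}$. A $P$-pass, $s$-bit algorithm for NAME or ESTIMATE on admissible insertion-only streams of length at most $(W+1)T$ satisfies*

$$Ps=\Omega\!\left(\frac{\Phi(B)}{\ell^2\log(2W)}\right).$$

*If $B$ has no victim, the same bound holds for distinguishing matrices covered by $B$ from such matrices with an added row of $T$ ones.*

**Proof:** The term of $\Phi$ for $(T,1)$ is at most four times the term for $(T/2,1)$. So some shape with $D\le T/2$ has $NM/t^2\ge\Phi(B)/(4\ell^2)$. We may assume $s\le N/10$, since otherwise the bound holds.

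Suppose first that $M\ge\log_2(100N)$. A background destination appears more than $M$ times with probability at most $(e/8)^M\le1/(100N)$. The attack repeats a group with probability at most $1/100$. So Lemma 5.1 applies. Its conclusion also holds for a distinguisher, by the same argument.

Given the other destinations' bits and groups, the segments are independent. They can therefore serve as the players in (F3), for each fixed sequence of attack groups. Lemma 5.2 gives

$$\frac1{32}\le4t\cdot\frac{10Ps}{qN}=\frac{320\,t^2Ps}{MN}.$$

Now suppose $M<\log_2(100N)$. It suffices to prove $Ps=\Omega(N/t^2)$. In $t$-party disjointness, the players hold subsets of $[N]$. These are either pairwise disjoint, or have one common element and are otherwise disjoint. Deciding which case holds takes $\Omega(N/t)$ bits on a blackboard [13, 16].

Let player $k$ insert group $k$ for each destination in her set. The stream is admissible, and running the algorithm costs $tPs$ bits. An estimator or distinguisher decides the instance, since the largest frequency is either $T$ or at most $T/2$. Given a list, two players decide it by announcing which listed destinations they hold, using $2s$ more bits. ∎

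## 6 Lower Bounds with Deletions

With deletions, a row is the difference between an inserted vector and a deleted vector. We show that a summary which is insensitive to adding the shapes in $B$ is also insensitive to adding an attack.

**A Poincaré Inequality.** Fix integers $R$ and $L$. For a shape $(D,M)$, let

$$\xi_{D,M}=M(e_{u_1}+\dots+e_{u_D}),$$

where $e_u$ is a unit vector and the $u_j$ are independent and uniform in $[R]$. For a map $F$ from $\mathbb Z_L^R$ to a Euclidean space, put $\mathcal E(\xi)=\mathbf E\|F(b+\xi)-F(b)\|^2$, with $b$ uniform. All counts $N(D,M)$ in this section refer to $B$.

**Lemma 6.1** *Let $T\ge2$ and $\Sigma=\sum_{(D,M)}N(D,M)\,\mathcal E(\xi_{D,M})$. For every $F$:*

*(i) $\Psi(B)\,\mathcal E(\xi_{T,1})=O(\ell^4)\,\Sigma$.*

*(ii) $(U_T(B)/T)\,\mathcal E(\xi_{T,1}-\xi_{T/2,2})=O(\ell)\,\Sigma$, where the two vectors are independent.*

**Proof:** By Parseval's identity, it suffices to consider a single character $F(b)=\exp(i\sum_u\theta_ub_u)$, with $\theta_u\in(-\pi,\pi]$. Let $\theta=\theta_u$ for a uniform $u$, and let $\varphi(M)=\mathbf Ee^{iM\theta}$. Then

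$$\Delta(D,M):=\tfrac12\mathcal E(\xi_{D,M})=1-\operatorname{Re}\big(\varphi(M)^D\big).$$

Put $A=\max N(D,M)\Delta(D,M)$, so $A\le\Sigma$.

*Step 1: what one shape controls.* Fix a shape for which $\varepsilon:=A/N(D,M)\le1/2$. Since $N$ is monotone, $\Delta(D',M')\le\varepsilon$ for all powers of two $D'\le D$ and $M'\le M$.

Write $\varphi(M')=e^{-r+i\omega}$ with $|\omega|\le\pi$. Then $e^{-Dr}\ge1-\varepsilon$, and $\cos(D'\omega)\ge1-\varepsilon>0$ for $D'=1,2,4,\dots,D$. Induction on $D'$ gives $|D'\omega|<\pi/2$: doubling such an angle keeps it below $\pi$, and its cosine is still positive. Hence $r=O(\varepsilon/D)$ and $|\omega|=O(\sqrt\varepsilon/D)$. It follows that

$$\mathbf E[1-\cos M'\theta]=O(\varepsilon/D),\qquad |\mathbf E\sin M'\theta|=O(\sqrt\varepsilon/D). \tag{5}$$

Summing over powers of two, we have $\sum_{M'\le M}(1-\cos M'\theta)=\Omega(\min\{1,M^2\theta^2\})$. Indeed, if $M|\theta|\le\pi$, the last term suffices. Otherwise some $M'|\theta|$ lies in $(\pi/2,\pi]$. Thus

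$$\mathbf E\min\{1,M^2\theta^2\}=O(\ell\varepsilon/D). \tag{6}$$

*Step 2: one shape for each scale.* Put $\psi=\Psi(B)/(2\ell^2)$ and $\gamma=A/\psi$. For (i), it suffices to show $\Delta(T,1)=O(\gamma\ell^2)$. Since $\Delta\le2$, we may assume that $\gamma\ell^2$ is below a small constant.

Each $\Psi_\lambda$ is a sum of at most $2\ell^2$ summands, so one of them is at least $\psi$. For $\lambda=T$, the second summand of a shape is at most its first. Hence some shape has

$$N(D,M)\,D^2M^2/T^2\ge\psi.$$

Choose such a shape with the least $M$, and call this value $\lambda^*$. For this shape, $\varepsilon\le\gamma D^2M^2/T^2\le\gamma$. So (5) gives

$$|\mathbf E\sin\lambda^*\theta|/\lambda^*=O(\sqrt\gamma/T). \tag{7}$$

We claim that, for every power of two $\lambda\le\lambda^*$,

$$\mathbf E\min\{1,\lambda^2\theta^2\}=O(\gamma\ell\lambda/T). \tag{8}$$

For $\lambda=\lambda^*$, this follows from (6) and $DM\le T$. For $\lambda<\lambda^*$, minimality forces the large summand of $\Psi_\lambda$ to be of the second kind. So some shape with $M\le\lambda$ has $\varepsilon\le\gamma DM^2/(\lambda T)\le\gamma$. Now (8) follows from (6) and the inequality $\min\{1,\lambda^2\theta^2\}\le(\lambda/M)^2\min\{1,M^2\theta^2\}$.

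*Step 3: descending to scale 1.* We have

$$\left|\frac{\sin\lambda\theta}{\lambda}-\frac{\sin2\lambda\theta}{2\lambda}\right|=\frac{|\sin\lambda\theta|\,(1-\cos\lambda\theta)}{\lambda}\le\frac{2\min\{1,\lambda^2\theta^2\}}{\lambda}.$$

Sum this over the powers of two $\lambda<\lambda^*$, and apply (7) and (8). The result is

$$|\mathbf E\sin\theta|=O\big((\sqrt\gamma+\gamma\ell^2)/T\big).$$

Also $\mathbf E[1-\cos\theta]=O(\gamma\ell/T)$, by (8) with $\lambda=1$. So $\varphi(1)=e^{-r+i\omega}$ with $Tr=O(\gamma\ell)$ and $T|\omega|=O(\sqrt\gamma+\gamma\ell^2)$. Therefore

$$\Delta(T,1)\le Tr+T^2\omega^2/2=O(\gamma\ell^2),$$

which proves (i).

*Step 4: part (ii).* Now put $\psi=U_T(B)/(2T\ell)$ and $\gamma=A/\psi$. We must show that the energy in (ii) is $O(\gamma)$, so we may assume $\gamma\le1/2$.

Since $\sum_DN(D,1)D\ge U_T(B)/2$, some $D$ has $N(D,1)D/T\ge\psi$. For this shape $\varepsilon\le\gamma D/T$, and (5) gives $\mathbf E\theta^2=O(\gamma/T)$. The phase of $\xi_{T,1}-\xi_{T/2,2}$ is

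$$X=\sum_{j\le T}\theta_j-2\sum_{j\le T/2}\theta'_j,$$

where all terms use independent copies of $\theta$. It has mean zero and variance at most $3T\,\mathbf E\theta^2$. So the energy is $2\,\mathbf E[1-\cos X]\le\mathbf EX^2=O(\gamma)$. ∎

**Theorem 6.2** *Let $B$ have $W$ nonempty rows, and let $T\ge2$ and $m,n\ge(30WT)^3$. On admissible streams with deletions, a $P$-pass, $s$-bit algorithm for NAME or ESTIMATE has $Ps=\Omega(\Psi(B)/\ell^8)$. A one-pass algorithm for ESTIMATE has $s=\Omega(U_T(B)/(T\ell^5))$. Both bounds hold even if all insertions precede all deletions.*

**Proof:** Since $\Psi(B)\le4U_T(B)/T\le4W$, we may assume $s\le W/10$.

*The distribution.* Put $R=100WT^2$ and $L=100WT$. Each of $W$ destinations independently draws a vector $\zeta_v$. With probability $N(D,M)/(100\ell^4W)$ it is a copy of $\xi_{D,M}$, and with the remaining probability it is zero. The destination also draws a fair bit $d_v$ and a uniform $b_v\in\mathbb Z_L^R$. Set $a_v=b_v+d_v\zeta_v \bmod L$.

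Using representatives in $\{0,\dots,L-1\}$, Alice inserts all the $a_v$, and then Bob deletes all the $b_v$. There are at most $2WRL\le n$ updates. In the attack on $v$, we set $a_v=b_v+\xi_{T,1}\bmod L$.

Each of the following has probability at most $1/100$:

- some coordinate wraps around modulo $L$;
- some row draws the same source twice;
- some shape is drawn by more than $N(D,M)/\ell^2$ destinations.

The last bound uses Markov's inequality and a union bound over shapes. If none of these occurs, counts stay nonnegative and the background is covered by $B$. To see the covering, assign rows of $B$ to the drawn shapes in increasing order of $N(D,M)$. Up to and including shape $(D,M)$, at most $N(D,M)$ rows are needed, so a suitable row is always free. Hence Lemma 5.1 applies.

*The direct sum.* For each destination, reveal $\zeta_v$ and one of $a_v,b_v$, chosen by a revealed fair coin. The bits $d_v$ remain independent and fair. Let $I_v$ be the information between $d_v$ and the transcript, given everything revealed. The transcript has at most $2Ps$ bits, so $\sum_vI_v\le2Ps$.

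Fix $v$ and the values revealed for the other destinations. Each of their bits affects only one player, who can draw it privately. This gives a private-coin protocol with transcript laws $\Pi_{a,b}$, indexed by the inputs for row $v$. By (F1) and the triangle inequality,

$$I_v\ge\tfrac12\mathbf E\big[h^2(\Pi_{b,b},\Pi_{b+\zeta,b})+h^2(\Pi_{b+\zeta,b},\Pi_{b+\zeta,b+\zeta})\big]\ge\tfrac14\mathbf E\,h^2(\Pi_{b,b},\Pi_{b+\zeta,b+\zeta}). \tag{9}$$

Apply Lemma 6.1(i) to $F(b)=\sqrt{\Pi_{b,b}}$, noting that $\mathcal E(\zeta)=\Sigma/(100\ell^4W)$. With $\xi=\xi_{T,1}$, fact (F2) gives

$$\mathbf E\,h^2(\Pi_{b,b},\Pi_{b+\xi,b})\le2\,\mathbf E\,h^2(\Pi_{b,b},\Pi_{b+\xi,b+\xi})=O\big(\ell^8WI_v/\Psi(B)\big).$$

Averaged over $v$, the left side is at least $1/32$ by Lemma 5.1. This proves the first bound.

*One pass.* Let $\mu_a$ be the law of Alice's single message. For a fixed input $b$, Bob applies the same randomized map whatever $a$ is. Hence $h(\Pi_{a,b},\Pi_{a',b})=h(\mu_a,\mu_{a'})$, and (9) gives $I_v\ge\frac12\mathbf E\,h^2(\mu_b,\mu_{b+\zeta})$.

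Apply Lemma 6.1(ii) to $F(a)=\sqrt{\mu_a}$. On average over $v$,

$$\mathbf E\,h^2\big(\Pi_{b+\xi_{T,1},\,b},\ \Pi_{b+\xi_{T/2,2},\,b}\big)=O\big(\ell^5sT/U_T(B)\big).$$

With probability at least $0.97$ each, these two experiments give admissible streams with $f_v=T$ and $f_v=T/2$, respectively. A correct estimate is at least $3T/4$ in the first and at most $11T/16$ in the second. As in Lemma 5.1, the left side is therefore at least $1/32$. ∎

We can now state the full characterization.

**Theorem 6.3** *Let $T\ge16$ be a power of two, let $B$ be any envelope with $W$ nonempty rows, and let $m,n\ge(30WT)^3$. On streams admissible for $B$, the space complexities of NAME and ESTIMATE are those in Table 1, with $\Phi$, $\Psi$ and $U_T$ evaluated on $B$.*

**Proof:** The lower bounds are Theorems 5.3 and 6.2. For the upper bounds, Lemma 2.1(c,d) supplies the budgets.

Without deletions, use Theorem 3.3 with threshold $T/16$ and $\epsilon=1/16$. With deletions, Theorem 4.2 solves NAME. For two-pass ESTIMATE, run it with threshold $T/8$. In the second pass, give each listed destination a distinct counter, and estimate the others by zero.

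For one-pass ESTIMATE, use the standard table of distinct counters [9, 20]. Hash the destinations pairwise independently into $O(1+U_T(B)/T)$ buckets. Count the distinct pairs in each bucket with accuracy $1/16$. Apply Markov's inequality to the capped frequencies $\min\{f_{v'},T\}$: with probability at least $9/10$, the other destinations add at most $T/32$ to the bucket of $v$. Take the median over $O(\log m)$ independent tables. ∎

## 7 Degree Moments of Multigraph Streams

Fix $p>1$, and let $F_p=\sum_vf_v^p$ and $z=n^{1/(p+1)}$. A short stream cannot have both many destinations and heavy repetition. This limits $\Phi$.

**Lemma 7.1** *If an insertion-only stream of length at most $n$ has $F_p\le AT^p$, where $A\ge1$, then $\Phi\le8Az^{p-1}$.*

**Proof:** Use Lemma 2.1(a). Rows with $f_v\ge T/z$ contribute at most

$$4\sum f_v/T\le4z^{p-1}\sum(f_v/T)^p\le4Az^{p-1}.$$

Other nonempty rows exist only if $T>z$. They contribute at most $4n/(zT)\le4z^{p-1}$. ∎

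**Theorem 7.2** *Fix $p>1$ and $0<\epsilon\le1/2$, and let $100n\le m\le n^{O(1)}$. On insertion-only streams of length at most $n$, approximating $F_p$ within $1\pm\epsilon$ with probability $2/3$ takes $\tilde\Theta(n^{(p-1)/(p+1)})$ bits. The upper bound uses one pass, and the lower bound holds for any constant number of passes.*

**Proof:** *Lower bound.* Let $T$ be $z$ rounded down to a power of two. Let $B$ have $W=\lfloor T^p/4\rfloor$ rows, each with a single entry equal to $T$. A covered matrix has $F_p\le T^p/4$, and an attack makes $F_p\ge T^p$. We have $(W+1)T\le n$ and $\Phi(B)\ge W/T=\Omega(z^{p-1})$. So Theorem 5.3 applies.

*Upper bound.* We combine subsampling of destinations [14] with the threshold estimator of [10]. It suffices to obtain error $O(\epsilon)$ for small $\epsilon$, on a nonempty stream.

Draw pairwise independent uniform values $r_v\in(0,1]$. Using $O(\log n)$ bits of precision changes the expectations below negligibly. For $j=0,\dots,O(\log n)$, substream $j$ keeps the destinations with $r_v\le2^{-j}$. Run the cascade on each substream, for each power of two $T\le n$, with budget $O(z^{p-1}\log n)$. Let $g_v$ be the largest estimate for $v$, divided by $1+\epsilon$. With high probability, $g_v\le f_v$ for all $v$.

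Put $\kappa=C/\epsilon^2$ for a large constant $C$, and $\tau_0=F_p/(4\kappa)$. With probability $0.99$, every substream $j$ has moment $O(2^{-j}F_p\log n)$. Suppose $f_v^p\ge r_v\tau_0$ and $2^{-j-1}<r_v\le2^{-j}$. Consider the largest power of two

$$T\le\max\{1,\ \epsilon(2^{-j-1}\tau_0)^{1/p}\}.$$

Lemma 7.1 applies to substream $j$ with $A=O(\log n)$, and $T-1\le\epsilon f_v$. Hence $g_v\ge(1-4\epsilon)f_v$ by Theorem 3.3.

For a nonnegative vector $a$, define

$$Z_\tau(a)=\sum_v\max\{a_v^p,\tau\}\,\mathbf 1[a_v^p\ge r_v\tau].$$

For fixed $a$, this has mean $\sum_va_v^p$ and variance at most $\tau\sum_va_v^p$. For $\tau\ge\tau_0$, the previous paragraph gives

$$Z_\tau((1-4\epsilon)f)\le Z_\tau(g)\le Z_\tau(f). \tag{10}$$

Among the values $\tau=2^i\in[1/(4\kappa),n^p]$, take the largest with $Z_\tau(g)\ge\kappa\tau$, and output $Z_\tau(g)$.

By Chebyshev's inequality, the probability that some $\tau\ge8\tau_0$ passes this test is at most $\sum_\tau4F_p/(\kappa^2\tau)\le4/\kappa$. For the three values of $\tau$ in $[\tau_0,8\tau_0)$, both ends of (10) are $(1\pm O(\epsilon))F_p$, except with probability $O(1/C)$. The smallest of these three passes the test, because $\kappa\tau<F_p/2$. So the output is accurate. ∎

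## 8 Conclusions

For every traffic envelope, we have determined up to polylogarithmic factors the space needed to shortlist victims and to estimate their distinct-source frequencies at constant accuracy. Without deletions, repetition has a linear price, and some traffic allows quadratically smaller attacks to be found than sampling can see. With deletions, sampling is optimal for one-pass estimation, although shortlisting can be polynomially cheaper.

We have not optimized the logarithmic factors or the dependence on the accuracy. Our lower bounds with deletions constrain only the final counts, and they use large intermediate counts. The complexity when the envelope must hold at every moment remains open.

## References

[1] Y. Afek, A. Bremler-Barr, E. Cohen, S. Landau Feibish, and M. Shagam. "Efficient Distinct Heavy Hitters for DNS DDoS Attack Detection". arXiv:1612.02636, 2016.

[2] A. Andoni, T. S. Jayram, and M. Pătraşcu. "Lower Bounds for Edit Distance and Product Metrics via Poincaré-Type Inequalities". In *SODA*, 2010.

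[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. "An Information Statistics Approach to Data Stream and Communication Complexity". *JCSS*, 68(4), 2004.

[4] J. L. Bentley and C. C. McGeoch. "Amortized Analyses of Self-Organizing Sequential Search Heuristics". *Comm. of the ACM*, 28(4), 1985.

[5] V. Braverman and R. Ostrovsky. "Approximating Large Frequency Moments with Pick-and-Drop Sampling". In *APPROX*, 2013.

[6] S. Chakraborty, D. Chanda, A. Ghosh, A. Pavan, C. Trehan, and N. V. Vinodchandran. "Counting Triangles in Graph Streams with Repeatable and Forgettable Edges". arXiv:2609.19943, 2026.

[7] S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. "Distinct Elements in Streams: An Algorithm for the (Text) Book". In *ESA*, 2022.

[8] M. Charikar, K. Chen, and M. Farach-Colton. "Finding Frequent Items in Data Streams". In *ICALP*, 2002.

[9] G. Cormode and S. Muthukrishnan. "Space Efficient Mining of Multigraph Streams". In *PODS*, 2005.

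[10] N. Duffield, C. Lund, and M. Thorup. "Learn More, Sample Less: Control of Volume and Variance in Network Measurement". *IEEE Trans. Information Theory*, 51(5), 2005.

[11] C. Estan and G. Varghese. "New Directions in Traffic Measurement and Accounting". In *SIGCOMM*, 2002.

[12] S. Ganguly, M. Garofalakis, R. Rastogi, and K. Sabnani. "Streaming Algorithms for Robust, Real-Time Detection of DDoS Attacks". In *ICDCS*, 2007.

[13] A. Gronemeier. "Asymptotically Optimal Lower Bounds on the NIH-Multi-Party Information Complexity of the AND-Function and Disjointness". In *STACS*, 2009.

[14] P. Indyk and D. P. Woodruff. "Optimal Approximations of the Frequency Moments of Data Streams". In *STOC*, 2005.

[15] R. Jayaram, D. P. Woodruff, and S. Zhou. "Streaming Algorithms with Few State Changes". In *PODS*, 2024.

[16] T. S. Jayram. "Hellinger Strikes Back: A Note on the Multi-Party Information Complexity of AND". In *RANDOM*, 2009.

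[17] T. S. Jayram and D. P. Woodruff. "The Data Stream Space Complexity of Cascaded Norms". In *FOCS*, 2009.

[18] D. M. Kane, J. Nelson, and D. P. Woodruff. "An Optimal Algorithm for the Distinct Elements Problem". In *PODS*, 2010.

[19] K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. "Heavy Hitters via Cluster-Preserving Clustering". In *FOCS*, 2016.

[20] T. Locher. "Finding Heavy Distinct Hitters in Data Streams". In *SPAA*, 2011.

[21] S. Venkataraman, D. Song, P. Gibbons, and A. Blum. "New Streaming Algorithms for Fast Detection of Superspreaders". In *NDSS*, 2005.
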